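# Non-smooth Non-convex Optimization at the Smooth Rate: What Momentum Achieves and What Requires Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum methods are used to train networks whose losses are neither convex nor smooth. For a $G$-Lipschitz function on $\mathbb R^d$ with initial gap $\Delta$, the best known bounds for finding a Goldstein $(\delta,\epsilon)$-stationary point are $O(\Delta G^2/(\delta\epsilon^3))$ and $\tilde O(d\Delta G/(\delta\epsilon^2))$ oracle calls. We prove that $\tilde O(d^3\Delta/(\delta\epsilon))$ exact function values suffice, with $G$ appearing only inside logarithms. Up to a polynomial in the dimension and logarithms, every Lipschitz function therefore admits the rate of gradient descent on smooth functions. We also show that no method using only gradients has such a guarantee, because it needs $\Omega(G/\epsilon)$ calls even in the plane. A heavy-ball method with randomized step sizes attains this dependence on $G/\epsilon$. It uses $\tilde O(\sqrt d\,\Delta G/(\delta\epsilon^2))$ gradients and $O(d)$ work per iteration.

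## 1. Introduction

The heavy-ball method (Polyak, 1964) and the accelerated gradient method (Nesterov, 1983) were designed for smooth convex problems. Yang, Lin and Li (2016) placed their stochastic versions in one family and proved $1/\sqrt t$ bounds for convex Lipschitz functions and for non-convex smooth functions. After their Theorem 2, they observed that a faster rate is possible without smoothness if the subgradients vary little along the trajectory. The networks in their experiments use max pooling and belong to neither class. This leaves two questions. How fast can one converge with neither convexity nor smoothness? How much of that speed is available to momentum?

The standard target in this setting is a $(\delta,\epsilon)$-stationary point, at which some convex combination of subgradients from a ball of radius $\delta$ has norm at most $\epsilon$. Write

$$N=\frac{\Delta}{\delta\epsilon},\qquad \kappa=\frac G\epsilon .$$

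Goldstein (1977) showed that, from any other point, some step of length $\delta$ lowers the function by $\delta\epsilon$. Thus $N$ such steps suffice. The difficulty is finding them. To our knowledge, all earlier polynomial bounds for general Lipschitz functions pay a power of $\kappa$ per step. Our main result lowers that cost to a power of $\log\kappa$.

| Method | Oracle | Calls, up to logarithms |
|---|---|---|
| Zhang et al. (2020); Davis et al. (2022) | values and gradients | $\kappa^2N$ |
| Cutkosky et al. (2023) | stochastic gradients | $\kappa^2N$ |
| Kornowski and Shamir (2024) | stochastic values | $d\kappa^2N$ |
| Davis et al. (2022), cutting planes | values and gradients | $d\kappa N$ |
| **Theorem 2** | values | $d^3N$ |
| **Theorem 3**, momentum, for $\kappa\ge\sqrt d$ | gradients | $\sqrt d\,\kappa N$ |
| **Theorem 4**, lower bound at $N=12$ | gradients | $\Omega(\kappa)$ |

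The closest work is that of Davis et al. (2022), from whom we take the use of cutting planes on the set of candidate descent directions. Each of their cuts is a gradient that explains why a direction failed. Such gradients may occupy only a $1/\kappa$ fraction of the failed segment, and they avoid this cost only for weakly convex functions. Our cuts come from Gaussian averages of the indicator of a sublevel set. A variance identity shows that a useful average appears on one of logarithmically many scales. Lee and Valiant (2016) earlier obtained cuts from Gaussian averages of transformed function values, for star-convex functions.

Randomization is essential: deterministic methods need exponentially many calls in $d$ (Kornowski, 2026; Ding and Yuan, 2026). Theorem 4 is a randomized counterpart of the result of Jordan et al. (2023) that deterministic methods cannot do without function values. Our momentum method borrows exponential step lengths from Zhang and Cutkosky (2024), and its velocity update from the bouncy particle and forward event-chain samplers (Bouchard-Côté et al., 2018; Michel et al., 2020). Its analysis uses a change of measure in the manner of Jarzynski (1997).

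Section 2 describes the two methods. Section 3 states the results and proves them from four lemmas, whose proofs are in the appendix.

## 2. A Momentum Method and a Sublevel-Set Method

We consider $\min_{x\in\mathbb R^d}f(x)$, where $f$ is $G$-Lipschitz and the initial point $\bar x$ satisfies $f(\bar x)-f_*\le\Delta$, with $f_*=\inf f$. Let $\partial f$ be the Clarke subdifferential and define

$$\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y),\qquad \|\nabla f(x)\|_\delta=\operatorname{dist}\big(0,\partial_\delta f(x)\big).$$

The set $\partial_\delta f(x)$ is compact and convex. A point is $(\delta,\epsilon)$-stationary if $\|\nabla f(x)\|_\delta\le\epsilon$. By enlarging $G$ and $\Delta$, we assume $\kappa,N\ge1$. All oracles are exact. We write $u_\pm=\max\{\pm u,0\}$.

### 2.1 A randomized heavy-ball method

Fix $\beta\in(0,1)$ and $\eta,a>0$. Let $g(x)=\nabla f(x)/(2G)$ where $f$ is differentiable and $g(x)=0$ elsewhere, and put $g_k=g(x_k)$. Draw $x_0\sim\mathcal N(\bar x,\eta^2I)$ and $v_0\sim\mathcal N(0,I)$. For $k=0,\dots,t-1$, set

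$$
\text{RHB:}\quad\left\{\begin{aligned}
u_k&=\beta\langle g_k,v_k\rangle+\sqrt{1-\|g_k\|^2}\,\zeta_k,\\
\alpha_k&=u_k+r_k\ \text{ with probability }\min\{1,a(u_k)_+\},\text{ and otherwise }0,\\
v_{k+1}&=\beta v_k-\alpha_kg_k,\\
x_{k+1}&=x_k+\eta\tau_kv_{k+1}.
\end{aligned}\right.\tag{1}
$$

Here $\zeta_k$ is standard normal, $\tau_k$ is exponential with mean one, and $r_k$ has density $re^{-r^2/2}$ on $r>0$. All draws are independent. The output is $x_k$ with probability proportional to $\alpha_k\ge0$, or $\bar x$ if all $\alpha_k$ vanish.

### 2.2 A descent step from function values

The procedure $\mathrm{Descent}(x,p)$ accesses $f$ through

$$h(y)=\frac{f(x+\delta y)-f(x)}{\delta\epsilon}+\frac{\|y\|}2,\qquad S=\{y:h(y)\le1/16\}.$$

For a positive definite matrix $A$ and $\xi\sim\mathcal N(0,I)$, let

$$P(y,\sigma)=\mathrm E\,\mathbf 1_S(y+\sigma A\xi),\qquad m(y,\sigma)=\mathrm E\big[\xi\,\mathbf 1_S(y+\sigma A\xi)\big]=\sigma A\nabla_yP(y,\sigma).\tag{2}$$

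An indicator has variance at most $1/4$, so $\|m\|\le1/2$. We write $\widehat P$ and $\widehat m$ for the corresponding averages over $n$ fresh samples. The parameters are

$$M=\frac{C_0d\kappa}p,\quad \ell=\log M,\quad \rho=M^{-3},\quad\sigma_0=M^{-7},\quad \omega=\frac1{10^4\ell},\quad n=\lceil C_1d^2\ell^3\rceil,$$

where first $C_1$ and then $C_0$ is chosen as a sufficiently large universal constant.

The procedure maintains a convex body $K$ of candidate directions. For $w$ uniform on $K$, say that $(c,A)$ *fits* $K$ if

$$\|A^{-1}c\|\le1,\qquad \|A^{-1}(c-\mathrm Ew)\|\le0.01,\qquad 0.99A^2\preceq\mathrm E[ww^\top]\preceq1.01A^2 .$$

The choice $c=\mathrm Ew$, $A=(\mathrm E[ww^\top])^{1/2}$ always fits and requires no evaluation of $f$.

Start with $K=\{w:\|w\|\le2\}$ and perform at most $\lceil7d\ell\rceil$ rounds of the following steps.

1. **Test a direction.** Choose $(c,A)$ that fits $K$. If $\|A^{-1}\|>M^2$, report "stationary". Choose a unit vector $e$ with $c=\|c\|e$. If $h(e/2)\le1/8$, return $x+\delta e/2$. Otherwise put $b=A^{-1}e/\|A^{-1}e\|$.

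2. **Locate the boundary.** Divide $[0,e/2]$ into $\lceil5\|A^{-1}e\|/\rho\rceil$ equal pieces. Starting from $y^-=0$ and $y^+=e/2$, bisect on this grid until $y^-$ and $y^+$ are adjacent. A middle point $y$ replaces $y^-$ if $\widehat P(y,\rho)\ge1/2$, and replaces $y^+$ otherwise.

3. **Sample a scale.** Make up to $\lceil\ell/\omega\rceil$ trials. In each, independently draw $Y$ uniformly from $[y^-,y^+]$, $\log\sigma$ uniformly from $[\log\sigma_0,\log\rho]$, and $\xi\sim\mathcal N(0,I)$. Put $Y'=Y+\sqrt{\rho^2-\sigma^2}\,A\xi$ and compute $\widehat m=\widehat m(Y',\sigma)$. Accept the first trial for which
$$\|\widehat m\|/10-\langle\widehat m,b\rangle\ge3\omega.\tag{3}$$
If none is accepted, report "stationary".

4. **Cut.** Replace $K$ by $\{w\in K:\langle\widehat m,A^{-1}w\rangle\ge-\|\widehat m\|/10\}$.

If all rounds are completed, report "stationary".

## 3. Convergence Analysis for Non-smooth Non-convex Optimization

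### 3.1 Main results

#### 3.1.1 Methods that use function values

**Theorem 1 (One descent step).** *Let $f$ be $G$-Lipschitz and $p\in(0,1)$. Then $\mathrm{Descent}(x,p)$ uses $O(d^3\log^6(2d\kappa/p))$ values of $f$. Any point $x'$ that it returns satisfies $\|x'-x\|\le\delta$ and*

$$f(x')\le f(x)-\delta\epsilon/8 .$$

*If $x$ is not $(\delta,\epsilon)$-stationary, it returns such a point with probability at least $1-p$.*

**Theorem 2 (Convergence at the smooth rate).** *Starting from $\bar x$, apply $\mathrm{Descent}$ repeatedly, with failure parameter $p/(2i^2)$ in call $i$, until it reports "stationary". With probability at least $1-p$, the final point is $(\delta,\epsilon)$-stationary. The number of function values is always*

$$O\left(\frac{d^3\Delta}{\delta\epsilon}\,\log^6\frac{2d\kappa N}{p}\right).$$

**Remark.** If $f$ is $L$-smooth, an $(\epsilon/L,\epsilon)$-stationary point has gradient norm at most $2\epsilon$, and $N=L\Delta/\epsilon^2$ is the usual iteration count of gradient descent. Theorem 2 attains this dependence on $N$ without smoothness. For fixed $d$ and $\delta$, the error after $t$ calls is $\tilde O(1/t)$, where the best earlier bound in the table gives $\tilde O(1/\sqrt t)$. The slack in the definition of a fit allows $(c,A)$ to be estimated by a random walk on $K$, as in Bertsimas and Vempala (2004).

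#### 3.1.2 Methods that use only gradients

**Theorem 3 (Convergence of RHB).** *Suppose $\kappa\ge\sqrt d$. For a sufficiently large universal constant $C$, put $\lambda=4\log(C\kappa N)$ and*

$$a=\frac1{2\sqrt\lambda},\qquad 1-\beta=\frac a{C\sqrt d\,\kappa},\qquad \eta=\frac{a\delta}{2Cd\kappa},\qquad t=\left\lceil\frac{CN+\lambda}{1-\beta}\right\rceil .$$

*Then the output of (1) is $(\delta,\epsilon)$-stationary with probability at least $2/3$. The number of gradients is $t=\tilde O(\sqrt d\,\Delta G/(\delta\epsilon^2))$.*

**Theorem 4 (Limit of gradient methods).** *Let $d\ge2$, $\kappa\ge24$ and $\Delta=12\delta\epsilon$. Suppose a randomized algorithm receives only one Clarke subgradient per query, makes at most $t$ queries, and finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ for every $G$-Lipschitz function with initial gap at most $\Delta$. Then $t\ge\kappa/72$.*

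**Remark.** Theorem 4 covers the whole unified momentum family, under any tuning. For fixed $d\ge2$ and fixed $N\ge12$, Theorems 3 and 4 show that the optimal number of gradients is $\tilde\Theta(\kappa)$. By Theorem 2, $O(\log^6\kappa)$ function values solve the same problem.

### 3.2 Analysis

#### 3.2.1 Proof of Theorem 1

The first lemma describes the effect of a cut. The second provides directions that no cut should remove. The third shows that a cut can be found.

**Lemma 1.** *Suppose $K$ lies in the ball of radius $2$ about the origin and $(c,A)$ fits $K$. Then $\|A\|\le3$, and $\|A^{-1}w\|\le4d$ for all $w\in K$. If a unit vector $z$ satisfies $\langle z,A^{-1}c\rangle\le1/10$, then*

$$\operatorname{vol}\{w\in K:\langle z,A^{-1}w\rangle\ge-1/10\}\le0.85\operatorname{vol}K .$$

**Lemma 2.** *Suppose $\|\nabla f(x)\|_\delta>\epsilon$. There are a unit vector $w_*$ and a $2\kappa$-Lipschitz function $\tilde h$ on $\mathbb R^d$, equal to $h$ on the unit ball, such that*

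$$\tilde h(y+sw)\le\tilde h(y)-s/4\qquad\text{for all }y\in\mathbb R^d,\ s\ge0,\ \|w-w_*\|\le\frac1{8\kappa}.\tag{4}$$

**Lemma 3.** *Run the procedure with $\tilde h$ in place of $h$. Suppose that at the start of Step 3 we have $w_*\in K$ and*

$$P(y^-,\rho)\ge\tfrac12-\omega,\qquad P(y^+,\rho)\le\tfrac12+\omega.\tag{5}$$

*Then in each trial, with probability at least $5\omega$, the vector $m=m(Y',\sigma)$ satisfies*

$$\|m\|/10-\langle m,b\rangle\ge5\omega.\tag{6}$$

The grid in Step 2 has at most $6M^5$ pieces, so the bisection takes $O(\ell)$ steps. Step 3 has $O(\ell^2)$ trials. The total number of values is therefore $O(d\ell\cdot\ell^2\cdot n)=O(d^3\ell^6)$, which is at most $M^4$ for large $C_0$. The test $h(e/2)\le1/8$ is exactly the claimed decrease.

Now suppose $\|\nabla f(x)\|_\delta>\epsilon$, and consider the run on $\tilde h$. With $\mathbf e_1,\dots,\mathbf e_d$ the standard basis, let

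$$\mathcal V=\{w_*\pm\mathbf e_i/(8\kappa):1\le i\le d\}.$$

Initially $\mathcal V\subset K$. The convex hull of $\mathcal V$ contains the ball of radius $1/(8\kappa\sqrt d)$ about $w_*$. We exclude three events.

**(a) A query leaves the unit ball.** Conditionally on the history before its estimate or trial, and on $Y$ in the case of a trial, each random query has the law of $y+\rho A\xi$ with $\|y\|\le1/2$. By Markov's inequality it leaves the ball with probability at most $36d\rho^2$. The total probability is at most $36dM^{-2}\le1/M$.

**(b) An estimate is inaccurate.** We require $|\widehat P-P|\le\omega$ in Step 2. In Step 3 we require

$$|\langle\widehat m-m,z\rangle|\le\frac{\omega}{20d}\tag{7}$$

for the $3d$ unit vectors $z=\mathbf e_i$ and $z=A^{-1}w/\|A^{-1}w\|$, $w\in\mathcal V$. Each summand of $\langle\widehat m,z\rangle$ is bounded in absolute value by $|\langle\xi,z\rangle|$. Hoeffding's inequality for sub-Gaussian variables therefore bounds the probability of a deviation $s$ by $2e^{-c_1ns^2}$, with $c_1>0$ universal. The same holds for $\widehat P$. For large $C_1$, each requirement fails with probability at most $2M^{-7}$. The total is at most $6dM^{-3}\le1/M$.

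**(c) In some round, the hypotheses of Lemma 3 hold but no trial satisfies (6).** We may draw $(Y',\sigma)$ for all trials of a round in advance. The probability per round is at most $(1-5\omega)^{\ell/\omega}\le M^{-5}$, and the total is at most $1/M$.

With probability at least $1-3/M\ge1-p$, none of these events occurs. We claim that then every round that starts with $\mathcal V\subset K$ either returns a point, or keeps $\mathcal V\subset K$ and multiplies the volume of $K$ by at most $0.85$.

Since $K$ contains a ball of radius $1/(8\kappa\sqrt d)$, Lemma 1 gives $\|A^{-1}\|\le32\kappa d^{3/2}\le M^2$. So Step 1 does not report "stationary". If it does not return, then $\tilde h(0)=0$ and $\tilde h(e/2)>1/8$. Moreover,

$$\Pr\big(2\kappa\|\rho A\xi\|>1/16\big)\le96\kappa\rho\sqrt d\le1/2 .$$

Hence (5) holds at the start of the bisection, and accuracy of $\widehat P$ preserves it.

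By (7), $\|\widehat m-m\|\le\omega$. A trial that satisfies (6) thus satisfies (3), so some trial is accepted. For the accepted trial, (3) implies $\|\widehat m\|\ge2\omega$ and $\langle\widehat m,b\rangle\le\|\widehat m\|/10$. Since $A^{-1}c=\|A^{-1}c\|\,b$ and $\|A^{-1}c\|\le1$, Lemma 1 gives the volume reduction.

For $w\in\mathcal V$, (4) implies $S+sw\subset S$ for all $s\ge0$. Thus $P(\cdot,\sigma)$ is nondecreasing along $w$, and (2) gives $\langle m,A^{-1}w\rangle\ge0$. By (7) and Lemma 1,

$$\langle\widehat m,A^{-1}w\rangle\ge-4d\cdot\frac\omega{20d}\ge-\frac{\|\widehat m\|}{10}.$$

So $w$ survives the cut, which proves the claim.

As long as $\mathcal V\subset K$, the ratio of the volume of $K$ to its initial volume is at least $(16\kappa\sqrt d)^{-d}\ge M^{-d}$. Since $0.85^{7d\ell}<M^{-d}$, some round must return a point. All queries lie in the unit ball, so the run on $h$ with the same random draws is identical. ∎

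#### 3.2.2 Proof of Theorem 2

Each returned point lowers $f$ by at least $\delta\epsilon/8$, so there are at most $8N+1$ calls. The probability that some call reports "stationary" at a non-stationary point is at most $\sum_ip/(2i^2)<p$. Theorem 1 bounds the cost of each call. ∎

#### 3.2.3 Proof of Theorem 3

Put $\gamma=1-\beta$ and $\theta=2G\eta/a=\delta\epsilon/(Cd)$. Since $\sqrt d\le\kappa$, we have $t\le4C^2N\kappa^2\lambda^{3/2}$. For large $C$, it follows that

$$a\le\tfrac12,\qquad\gamma\le\tfrac14,\qquad 1\le\log t\le\lambda\le\gamma t,\qquad \Delta/\theta\le d\gamma t.\tag{8}$$

The initialization gives $\mathrm E[f(x_0)-f_*]/\theta\le\Delta/\theta+d/4$.

The key fact is that the mean squared velocity is $O(d)$, even though $\beta$ is close to one.

**Lemma 4.** *Under (8), $f$ is almost surely differentiable at every $x_k$, and for $k\ge1$*

$$D_k=a\langle g_k,v_k\rangle-\big(f(x_k)-f(x_{k-1})\big)/\theta$$

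*has mean zero given all draws preceding $\tau_{k-1}$. Moreover,*

$$\sum_{k=0}^{t-1}\mathrm E\|v_k\|^2\le18dt,\qquad \mathrm E\|v_t\|^2\le72d\gamma t .$$

We first bound the weighted stationarity. Let $s_k=\sum_{j=1}^k\|x_j-x_{j-1}\|$, and draw $U$ uniformly from $[0,1]$, independently of the run. Partition $\{0,\dots,t-1\}$ into blocks on which $\lfloor s_k/\delta+U\rfloor$ is constant.

Iterates in a block $B=\{i,\dots,j-1\}$ are within distance $\delta$ of one another. Their $\alpha$-weighted average gradient therefore lies in $\partial_\delta f(x_k)$ for every $k\in B$. Hence

$$\sum_{k\in B}\alpha_k\|\nabla f(x_k)\|_\delta\le2G\Big\|\sum_{k\in B}\alpha_kg_k\Big\|=2G\Big\|v_i-v_j-\gamma\sum_{k\in B}v_k\Big\|.$$

Given the run, an index $k\ge1$ starts a block with probability at most $\eta\tau_{k-1}\|v_k\|/\delta$. Also $\tau_{k-1}$ is independent of $v_k$. Summing over blocks and using Lemma 4 gives

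$$
\begin{aligned}
\mathrm E\sum_{k<t}\alpha_k\|\nabla f(x_k)\|_\delta
&\le2G\Big(\mathrm E\|v_0\|+\mathrm E\|v_t\|+\gamma\sum_{k<t}\mathrm E\|v_k\|+\frac{2\eta}\delta\sum_{k<t}\mathrm E\|v_k\|^2\Big)\\
&\le2G\Big(14\sqrt d\,\gamma t+\frac{36\eta dt}\delta\Big)=\frac{64\,at\,\epsilon}{C}.
\end{aligned}\tag{9}
$$

Next we bound the total weight from below. Let $\bar\alpha_k=\mathrm E[\alpha_k\mid x_k,v_k]$. Since $\mathrm Er_k>1$, we have $\mathrm E[\alpha_k\mid x_k,v_k,u_k]\ge a(u_k)_+=a(|u_k|+u_k)/2$. Given $(x_k,v_k)$, the variable $u_k$ is Gaussian with variance at least $3/4$, so its mean absolute value is at least $2/3$. Thus

$$\bar\alpha_k\ge a/3+(a\beta/2)\langle g_k,v_k\rangle.$$

With $D_0=a\langle g_0,v_0\rangle$, summation gives

$$\sum_{k<t}\alpha_k\ge\frac{at}3-\frac{f(x_0)-f_*}{2\theta}+\sum_{k<t}(\alpha_k-\bar\alpha_k)+\frac\beta2\sum_{k<t}D_k .$$

The last two sums are martingales. Their increments satisfy $\mathrm E(\alpha_k-\bar\alpha_k)^2\le\mathrm E\alpha_k^2\le\mathrm E\|v_k\|^2/2+6$ and $\mathrm ED_k^2\le\frac5{16}\mathrm E\|v_k\|^2$. The second bound uses $|D_0|\le\|v_0\|/4$ and $|D_k|\le(1+\tau_{k-1})\|v_k\|/4$. Lemma 4 now yields

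$$\mathrm E\Big(\frac{at}3-\sum_{k<t}\alpha_k\Big)_+\le d\gamma t+6\sqrt{dt}\le\frac{10\,at}{\sqrt C},$$

where we used $d\gamma\le a/C$ and $t\ge\lambda/\gamma\ge Cd/(2a^2)$.

By Markov's inequality, $\sum_k\alpha_k\ge at/6$ except with probability $60/\sqrt C$. Together with (9), this bounds the probability of a non-stationary output by $60/\sqrt C+384/C\le1/3$. ∎

#### 3.2.4 Proof of Theorem 4

By rescaling and ignoring extra coordinates, take $\delta=\epsilon=1$, $G=\kappa$, $d=2$ and initial point $0$. Put $q=12/\kappa\le1/2$. Let $\varphi$ be a continuous function of period one, with slope $4-4/q$ on a uniformly shifted closed interval of length $q$ and slope $4$ on the rest of the period. For an independent uniform sign $z$, define

$$f(x,y)=F_z(y)+\varphi(x+zy),\qquad F_z(y)=8(|y|-2)_+-4zy .$$

The Lipschitz constant is at most $12+4\sqrt2/q\le\kappa$, and the initial gap is at most $8+4=12$.

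Along the unit direction $(-z,1)/\sqrt2$, the derivative of $f$ is $F_z'(y)/\sqrt2$. This has magnitude greater than $2$ and constant sign on each side of $y=2z$. Every $(1,1)$-stationary point therefore satisfies $|y-2z|\le1$. The two strips corresponding to $z=\pm1$ are disjoint.

When $x+zy$ is outside the steep intervals, the oracle can return $(4,\,8\operatorname{sign}(y)\mathbf 1_{|y|>2})$. Run the algorithm against this fixed response. Its queries and output are then independent of $z$ and of the shift. Each query meets a steep interval with probability $q$, and the output lies in the correct strip with probability at most $1/2$.

The actual run agrees with this one unless a query meets a steep interval. Its success probability is thus at most $1/2+qt$, which forces $t\ge1/(6q)=\kappa/72$. ∎

## 4. Conclusion

Goldstein's descent step can be carried out, up to a constant in the decrease, on any Lipschitz function with a number of evaluations polynomial in $d$ and $\log(G/\epsilon)$. Methods that see only gradients must pay linearly in $G/\epsilon$, and a heavy-ball method attains that dependence up to logarithms. The results concern exact oracles, and we do not claim that the factors $d^3$ and $\sqrt d$, or the dependence on $N$ in fixed dimension, are optimal. Determining these, and the effect of mini-batch noise, remains open.

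## Appendix

### Proof of Lemma 1

We use two published facts.

- A convex body with centroid $\bar w$ and covariance $\Sigma$ satisfies $\|\Sigma^{-1/2}(w-\bar w)\|\le\sqrt{d(d+2)}$ at each of its points (Kannan et al., 1995, Theorem 4.1).
- A real random variable $W$ with a log-concave density satisfies $\Pr(W<\mathrm EW)\ge\exp(-1)$, and its density is at most $1/\sqrt{\operatorname{Var}W}$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5).

Let $B=(\Sigma+\bar w\bar w^\top)^{1/2}$. Then $0.99A^2\preceq B^2\preceq4I$, so $\|A\|\le3$. For $w\in K$, the first fact and $\|B^{-1}\bar w\|\le1$ give $\|B^{-1}w\|\le d+2$. Hence $\|A^{-1}w\|\le\sqrt{1.01}\,(d+2)\le4d$.

For $w$ uniform on $K$, the variable $W=\langle z,A^{-1}w\rangle$ has a log-concave density, with $\mathrm EW\le0.11$ and $\mathrm EW^2\ge0.99$. If $\mathrm EW\le-0.1$, then $\Pr(W<-0.1)\ge\exp(-1)$. Otherwise $\sqrt{\operatorname{Var}W}\ge0.988$, and

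$$\Pr(W<-0.1)\ge\exp(-1)-0.21/0.988>0.15 .\qquad∎$$

### Proof of Lemma 2

Let $F(y)=(f(x+\delta y)-f(x))/(\delta\epsilon)$ and $Q=\partial_\delta f(x)/\epsilon$. The support function $\chi(y)=\max_{q\in Q}\langle q,y\rangle$ is sublinear and $\kappa$-Lipschitz.

By Lebourg's mean value theorem (Clarke, 1983), the increment of a Lipschitz function along a segment is the inner product of the displacement with a Clarke subgradient on that segment. Hence $F(y)-F(y')\le\chi(y-y')$ for $y,y'$ in the unit ball. It follows that

$$\tilde F(y)=\min_{\|y'\|\le1}\{F(y')+\chi(y-y')\}$$

equals $F$ on that ball. Sublinearity gives $\tilde F(y+w)\le\tilde F(y)+\chi(w)$ for all $y,w$. In particular, $\tilde h=\tilde F+\|\cdot\|/2$ is $2\kappa$-Lipschitz.

Let $q_*$ be the point of $Q$ of least norm and $w_*=-q_*/\|q_*\|$. Then $\chi(w_*)=-\|q_*\|<-1$. For $\|w-w_*\|\le1/(8\kappa)$ and $s\ge0$,

$$\tilde h(y+sw)-\tilde h(y)\le s\Big(\chi(w)+\frac{\|w\|}2\Big)\le s\Big(-1+\frac18+\frac9{16}\Big)\le-\frac s4 .\qquad∎$$

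### Proof of Lemma 3

We show that $\langle m,b\rangle$ has small mean and that $\|m\|$ does not.

**The component along $b$.** Since $\|A^{-1}e\|\ge1/3$, the choice of grid gives $A^{-1}(y^+-y^-)=\nu\rho b$ with $\nu\in[1/20,1/10]$. By (2) and (5),

$$\nu\,\mathrm E\langle m(Y,\rho),b\rangle=P(y^+,\rho)-P(y^-,\rho)\le2\omega .$$

We also have $P(y,\rho)=\mathrm E\,P(y+\sqrt{\rho^2-\sigma^2}A\xi,\sigma)$. Differentiating in $y$ gives $\mathrm E[m(Y',\sigma)\mid Y,\sigma]=(\sigma/\rho)\,m(Y,\rho)$. Since $\sigma\le\rho$ is independent of $Y$,

$$\mathrm E\langle m(Y',\sigma),b\rangle\le40\omega.\tag{10}$$

**The norm.** Fix $y\in[y^-,y^+]$. Since $\|m\|\le1/2$, the function $P(\cdot,\rho)$ varies by at most $1/20$ on this segment. By (5), the value $P_0=P(y,\rho)$ lies in $[0.4,0.6]$.

Put $y_\sigma=y+\sqrt{\rho^2-\sigma^2}A\xi$ and $V(\sigma)=\mathrm E\,P(y_\sigma,\sigma)^2$. Let $\mathcal L=\operatorname{tr}(A^2\nabla^2)$. The heat equation reads $\partial_\sigma P=\sigma\mathcal LP$, and differentiating the law of $y_\sigma$ contributes $-\sigma\mathcal L$. All spatial derivatives of $P$ are bounded for $\sigma\ge\sigma_0$, so

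$$V'(\sigma)=\sigma\,\mathrm E\big[2P\mathcal LP-\mathcal L(P^2)\big]=-2\sigma\,\mathrm E\|A\nabla P\|^2=-\frac2\sigma\,\mathrm E\|m(y_\sigma,\sigma)\|^2 .$$

Let $Z=y_{\sigma_0}+\sigma_0A\xi'$ and $Z'=y_{\sigma_0}+\sigma_0A\xi''$, with independent standard Gaussians $\xi',\xi''$. Then $V(\sigma_0)=\Pr(Z\in S,\,Z'\in S)$ and $V(\rho)=P_0^2$. Therefore

$$2\int_{\sigma_0}^\rho\mathrm E\|m(y_\sigma,\sigma)\|^2\,\frac{d\sigma}\sigma=P_0(1-P_0)-\Pr(Z\in S,\,Z'\notin S).\tag{11}$$

The last event requires $|\tilde h(Z)-1/16|\le M^{-5}$ or $2\kappa\|Z-Z'\|>M^{-5}$. By Markov's inequality, the second possibility has probability at most $9\kappa\sqrt d/M^2$.

For the first, write $Z=y+\rho A\tilde\xi$ with $\tilde\xi$ standard Gaussian, and condition on the component of $\tilde\xi$ orthogonal to $A^{-1}w_*$. Then $Z=Z_0+sw_*$, where $s$ is Gaussian with standard deviation $\rho/\|A^{-1}w_*\|\ge\rho/(4d)$. By (4), the first possibility confines $s$ to an interval of length $8M^{-5}$. Its probability is thus at most $32d/M^2$.

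For large $C_0$, the right side of (11) is consequently at least $0.24-0.04=0.2$. Since $\log(\rho/\sigma_0)=4\ell$, averaging over $\sigma$ and $Y$ gives $\mathrm E\|m\|^2\ge1/(40\ell)$. As $\|m\|\le1/2$,

$$\mathrm E\|m\|\ge\frac1{20\ell}=500\omega.\tag{12}$$

By (10) and (12), the variable $X=\|m\|/10-\langle m,b\rangle$ has mean at least $10\omega$. Since $X\le1$, we conclude that $\Pr(X\ge5\omega)\ge5\omega$. ∎

### Proof of Lemma 4

We attach a weight to each iteration so that the weighted dynamics cannot concentrate Lebesgue measure. Jensen's inequality then limits the energy that the method can gain.

**One scalar update.** Let $q(u)=\min\{1,au_+\}$ and $\psi(u)=(au-1)_+$. Note that $\psi(u)\le a^2u^2/4$, and that $\psi$ vanishes where $q<1$. Consider replacing $u$ by $-r$ with probability $q(u)$, where $r$ has the law of $r_k$. If $\phi$ is the standard normal density, this update maps the measure $e^{\psi}\phi\,du$ to $J\phi\,du$, where

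$$J(u)=1-q(u)+\mu u_-,\qquad \mu=\int q(u)e^{\psi(u)-u^2/2}du\le a+\int_{1/a}^\infty e^{-u^2/4}du\le a+2ae^{-\lambda}.$$

By (8), $\mu\le a+\gamma$. Hence

$$0\le J(u)\le1-au+\psi(u)+\gamma|u|.\tag{13}$$

Define $H(x,v)=\mathrm E_\zeta\,J\big(\langle g(x),v\rangle+\sqrt{1-\|g(x)\|^2}\,\zeta\big)$.

**The weights.** Put

$$\log W_k=d\log\beta+\psi(u_k)+\frac{\|v_{k+1}\|^2-\beta^2\|v_k\|^2}2+\int_0^{\tau_k}\big(1-H(x_k+\eta sv_{k+1},v_{k+1})\big)\,ds .$$

With $z_k=(x_k,v_k)$, we claim that every measurable $\Phi\ge0$ satisfies

$$\int\mathrm E[W_k\Phi(z_{k+1})\mid z_k=z]\,dz\le\int\Phi(z)\,dz.\tag{14}$$

To see this, follow the three parts of an iteration.

First, the map $v\mapsto\beta v$ with weight $\beta^d$ preserves Lebesgue measure.

Second, fix $x$ and let $v$ now denote the scaled velocity. The vector $\mathbf n=(g,\sqrt{1-\|g\|^2})\in\mathbb R^{d+1}$ has unit length, and $u=\langle\mathbf n,(v,\zeta)\rangle$. The map $(v,\zeta)\mapsto(v',\zeta')=(v,\zeta)-\alpha\mathbf n$ applies the scalar update to $u$ and fixes the orthogonal component. For standard Gaussian $(v,\zeta)$ these two components are independent, so $\mathrm E[e^{\psi(u)}\Phi(x,v')]=\mathrm E[H(x,v)\Phi(x,v)]$. Equivalently, with weight $e^{\psi(u)+(\|v'\|^2-\|v\|^2)/2}$, this part maps $dv$ to $H(x,v)\,dv$.

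Third, fix the new velocity $v$. The weighted position update maps $H(x,v)\,dx$ to the measure whose density at $x$ is

$$\int_0^\infty H(x-\eta\tau v,v)\exp\Big(-\int_0^\tau H(x-\eta sv,v)\,ds\Big)d\tau\le1 .$$

This proves (14).

Since $W_k>0$, applying (14) to indicators of null sets shows inductively that each $z_k$ has a density. By Rademacher's theorem, $f$ is almost surely differentiable at $x_k$. By Fubini's theorem it is then differentiable at almost every point of the ray on which $x_k$ is drawn. For a unit exponential $\tau$ and a function $\varphi$ with $\mathrm E|\varphi(\tau)|<\infty$,

$$\mathrm E\int_0^\tau\varphi(s)\,ds=\mathrm E\,\varphi(\tau).\tag{15}$$

Applied to the derivative of $f$ along the ray, this shows that $D_k$ has conditional mean zero.

**An upper bound on the log weights.** The description of the update in $\mathbb R^{d+1}$ gives $\|v_{k+1}\|^2\le\|v_k\|^2+\zeta_k^2+r_k^2$. Thus $\mathrm E\|v_k\|^2\le d+3k\le4dt$ for $k\le t$, and Minkowski's inequality gives $\mathrm E\|x_t-\bar x\|^2\le16\eta^2dt^3$. These bounds also make all expectations below finite.

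Let $p_0$ be the density of $z_0$, and let $p_1$ be the density of $\mathcal N(\bar x,16\eta^2t^3I)\otimes\mathcal N(0,2I)$. Iterating (14) gives $\mathrm E\big[\prod_{k<t}W_k\cdot p_1(z_t)/p_0(z_0)\big]\le1$. By Jensen's inequality,

$$\sum_{k<t}\mathrm E\log W_k\le\mathrm E\log p_0(z_0)-\mathrm E\log p_1(z_t)\le d\log(4t^{3/2})+\tfrac14\mathrm E\|v_t\|^2.\tag{16}$$

**A lower bound on the log weights.** By (15), the integral in $\log W_{k-1}$ has mean $\mathrm E[1-H(x_k,v_k)]$. Define $u_t$ by the first line of (1) as well. Then $H(x_k,v_k)$ is the conditional mean of $J(u_k+\gamma\langle g_k,v_k\rangle)$. Since $\psi$ is $a$-Lipschitz and $\mathrm ED_k=0$, (13) gives, for $1\le k\le t$,

$$\mathrm E[1-H(x_k,v_k)]\ge\frac{\mathrm E[f(x_k)-f(x_{k-1})]}\theta-\mathrm E\psi(u_k)-\gamma\,\mathrm E(\|v_k\|+1).$$

On summing the log weights, the values of $f$ and of $\psi$ telescope. We use

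$$\|v_k\|+1\le\frac{\|v_k\|^2}4+2,\qquad \frac{1-\beta^2}2\ge\frac{3\gamma}4,\qquad \log\beta\ge-\frac{4\gamma}3,\qquad \mathrm E\psi(u_t)\le\frac{\mathrm E\|v_t\|^2}{64}+\frac1{16}.$$

Comparison with (16) yields

$$\frac\gamma2\sum_{k<t}\mathrm E\|v_k\|^2+\frac18\mathrm E\|v_t\|^2\le\frac\Delta\theta+\frac{3d}4+\frac1{16}+d\log(4t^{3/2})+\frac43d\gamma t+2\gamma t .$$

By (8), the right side is at most $9d\gamma t$. Both velocity bounds follow. ∎
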